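\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\Err}{\mathcal E}
\DeclareMathOperator{\aconv}{aconv}

\begin{document}

\title{The Risk of Path-Regularized Multilayer Neural Networks at Every Width: Three Regimes, Matching Bounds and No Second Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how the estimation error of a path-regularized deep ReLU network depends on the sample size $n$, the width $m$ and the regularization parameter $\lambda$. The results cover every fixed dimension $d\ge5$ and depth $L\ge3$. With $\Lambda=\max\{1,1/(n\lambda^2)\}$, the estimator has $D=\min\{m^2,\,m\Lambda^{d/3},\,\Lambda^{\alpha}\}$ effective degrees of freedom, for an explicit exponent $\alpha=\alpha(d,L)$. Thus a third regime, in which the error grows linearly in the width, separates the underparameterized regime from the plateau. The upper bound holds for every design. For designs with a density bounded above and below we prove a matching lower bound on the error of the estimator, provided the regularization keeps it away from interpolation. In this range, once $D/n$ dominates the bias, no increase of the width at fixed $\lambda$ lowers the error by more than a logarithmic factor. This sharpens the two-regime bound of Yu and shows that the peak in that theory is removed by a width-independent regularization. We also find the minimax rate for networks of given width and path norm.
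\end{abstract}

\begin{IEEEkeywords}
Path regularization, Generalization error, Multilayer neural networks, Metric entropy, Degrees of freedom, Double descent
\end{IEEEkeywords}

\section{Introduction}

\subsection{Width and the Generalization of Neural Networks}
There are two classical ways to bound the error of a trained network. One counts parameters, and gives roughly $m^2/n$ for a deep network of width $m$ fitted to $n$ observations. The other controls a norm of the weights, and gives roughly $n^{-1/2}$ at any width. Neither says how the error actually changes as the network is widened. Interest in this question comes largely from double descent~\cite{belkin}: the error may fall, rise to a peak where the number of parameters is near $n$, and fall again. Deciding whether an estimator behaves in this way requires upper and lower bounds that agree at the intermediate widths.

\subsection{Path Regularization}
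The path norm~\cite{nts} sums the absolute products of the weights along all paths from input to output. Its infinite-width counterpart is the norm of the generalized Barron space $W^L$ of E and Wojtowytsch~\cite{ew}. For least squares with a path-norm penalty and a target in a ball of $W^L$, Yu~\cite{yu} gives a bound with two regimes. For $L\ge3$ and equal widths it has the form
\begin{equation}\label{eq:yu}
\|\hat f-f^*\|_2^2\lesssim \text{approximation error}+\min\Big\{\frac{m^2\log n}{n},\ \Big(\frac{\log n}{n}\Big)^{1/3}\Big\}.
\end{equation}
The parameter $\lambda$ there follows a schedule that reaches constant order when $m^2\log n\asymp n$. The resulting shrinkage produces a peak, which is the double descent theorem of~\cite{yu}. The lower bounds behind it measure shrinkage and approximation error. They do not measure the fitting of noise, so they leave open the shape of the curve when $\lambda$ is small and fixed.

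\subsection{Our Contributions}
\begin{enumerate}
\item \textit{We replace the minimum in~\eqref{eq:yu} by a bound with three regimes, valid for all widths and all $\lambda\in[1/n,1]$.} The intermediate regime is seen neither by parameter counting nor by width-free bounds.
\item \textit{We prove that the estimator attains this bound.} The lower bound holds in the population norm, for every target whose bias is dominated by the bound.
\item \textit{We deduce the shape of the risk curve at fixed $\lambda$, and the minimax rate at each width.}
\end{enumerate}
Sections~\ref{sec:rel}--\ref{sec:setup} give the background and the setting. Section~\ref{sec:ent} measures the size of the network class. Sections~\ref{sec:up} and~\ref{sec:low} contain the statistical results, which are discussed in Sections~\ref{sec:comp} and~\ref{sec:disc}. The proofs are collected in Section~\ref{sec:supp}.

\subsection{Main Results at a Glance}
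Define
\begin{equation}\label{eq:D}
\alpha_2=\frac d3,\qquad \alpha_l=\frac d4(1+\alpha_{l-1}),\qquad \alpha=\alpha_L,\qquad
D(m,\Lambda)=\min\{m^2,\ m\Lambda^{d/3},\ \Lambda^{\alpha}\},
\end{equation}
and take $\Lambda=\max\{1,1/(n\lambda^2)\}$. In this summary we suppress logarithmic factors, and ``error'' means the squared error of the estimator clipped at a fixed level.

\textbf{(i) An upper bound with three regimes} (Theorem~\ref{thm:up}). For every design,
\[
\text{error}\ \lesssim\ \text{approximation error}+\lambda+\frac1n\min\Big\{\underbrace{m^2}_{\text{underparameterized}},\ \underbrace{m\Lambda^{d/3}}_{\text{intermediate}},\ \underbrace{\Lambda^\alpha}_{\text{plateau}}\Big\}.
\]

\textbf{(ii) Matching lower bounds} (Theorems~\ref{thm:floor} and~\ref{thm:match}). Suppose the design has a density bounded above and below, and $\Lambda^\alpha\ll n$. Whenever $D/n$ dominates the first two terms, the error is of order $D/n$. At every width $m\ge3$, the worst error over targets that the network represents with bounded path norm is of order $\lambda+D/n$.

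\textbf{(iii) No second descent} (Corollary~\ref{cor:shape}). Since $D$ is nondecreasing in $m$, the error past the valley rises and then levels off. For example, let $d=9$, $L=3$ and $\lambda=n^{-0.55}$, so that $\alpha=9$ and $\Lambda=n^{0.1}$. The worst error in (ii) is then as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
width $m$ & $[3,n^{0.225}]$ & $[n^{0.225},n^{0.3}]$ & $[n^{0.3},n^{0.6}]$ & $[n^{0.6},\infty)$\\ \midrule
error & $n^{-0.55}$ & $m^2/n$ & $m\,n^{-0.7}$ & $n^{-0.1}$\\ \bottomrule
\end{tabular}
\end{center}
The width $m=\sqrt n$, at which the number of parameters is of order $n$, lies in the interior of the linear branch.

\textbf{The mechanism.} The incoming weights of a neuron select a point in the absolutely convex hull of $m$ functions. Each of these is a difference of Lipschitz convex functions. We show that such a hull has essentially no more entropy than a two-layer class, in whichever layer it sits. As a result a neuron can use only about $\Lambda^{d/3}$ of its $m$ degrees of freedom. These contributions add up over the neurons until the limit $\Lambda^\alpha$ imposed by the depth is reached.

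\textbf{What is not claimed.} We treat global minimizers, the ReLU and the squared loss, whereas~\cite{yu} also considers other activations and losses. Our constants depend on $d$ and $L$. We carry the approximation error explicitly and do not determine its rate. The lower bounds do not cover interpolation, and they do not exclude fluctuations of logarithmic size.

\section{Related Work}\label{sec:rel}
The closest work is~\cite{yu}, which extends the two-regime analysis of Wang and Lin~\cite{wl} from two layers to many. We adopt its model and estimator, but use none of its theorems.

Width-free bounds of order $n^{-1/2}$ for norm-controlled deep networks appear in~\cite{nts,grs,bk,ew}. Nakhleh and Nowak~\cite{nn} bound the entropy of the corresponding balls in all $L^p$ norms, with lower bounds inherited from two layers. At the other end, Ou and B\"olcskei~\cite{ob} give tight covering numbers of parameter-counting type for networks with bounded entries. Daniely and Granot~\cite{dg} obtain a sample complexity linear in the width for smooth activations, under spectral and Frobenius constraints. We know of no earlier matching bounds under simultaneous constraints on the width and path norm of a deep network.

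For two layers, the entropy exponent $2d/(d+3)$ is due to Siegel and Xu~\cite{sx}. The rate $n^{-(d+3)/(2d+3)}$ is due to Parhi and Nowak~\cite{pn}; see also~\cite{yz}. Two-sided bounds as a function of the regularization are known for ridge regression~\cite{tb}, where tuning can also remove double descent~\cite{nvkm}. For univariate minimum-norm interpolation by ReLU networks, see~\cite{jvs}.

Several of our tools have precedents. Covering a network layer by layer is the method of~\cite{bft}, and peeling layers by contraction is that of~\cite{nts,grs}. We apply the second inside each cell of a coarse cover made by the first. Subtracting local affine approximations to reduce variance comes from the approximation of zonoids~\cite{mat,siegel}. The passage from Rademacher complexity to uniform covers follows~\cite{sst}. Our packing starts from nearly orthogonal ridge functions, as in~\cite{sx}, and uses gates in the spirit of memorization constructions~\cite{ysj}. Bounding a least squares error from below through a Gaussian supremum follows Chatterjee~\cite{chat}.

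\section{Notation}
Let $\Omega$ be the closed unit ball of $\R^d$, let $\tilde x=(x,1)$, and let $\sigma(t)=\max\{t,0\}$. We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$, where $\mu$ is the design distribution, and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. The empirical measure, norm and inner product are $P_n$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. The covering number in $\|\cdot\|_\infty$ is $\N(\delta,\cdot)$, and $\aconv$ is the absolutely convex hull. We put $\ell=\log n$.

Constants $c,C>0$ may change from line to line. They depend only on $d$, $L$ and the quantities $M$, $\sigma_\epsilon$ and density bounds introduced below. In statistical statements $n$ is large in terms of the same quantities. \textit{With high probability} means with probability $1-O(n^{-2})$ for each given width, regularization parameter and target.

Throughout we assume
\[
d\ge3,\qquad L\ge3,\qquad \alpha\ge 2d/3 .
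\]
The last condition excludes only $(d,L)=(3,3),(3,4),(4,3)$. The sequence $\alpha_l$ is increasing, and $\alpha_2\ge1$. For $\Lambda\ge1$ put $\Lambda_0=\min\{\Lambda,m^{3/d}\}$. It follows from~\eqref{eq:D} that
\begin{equation}\label{eq:scale}
\begin{gathered}
D(m,s\Lambda)\le s^\alpha D(m,\Lambda)\quad(s\ge1),\qquad D(m,\Lambda_0)=D(m,\Lambda),\\
D(m,\Lambda_0/s)\le D(m,\Lambda)/s\quad(1\le s\le\Lambda_0).
\end{gathered}
\end{equation}

\section{Multilayer Neural Spaces and Problem Setup}\label{sec:setup}
A network of depth $L$ and width $m$ has $L-1$ hidden layers of $m$ neurons. Its output and path norm are
\[
g(x;\theta)=a^\top\sigma\big(w^{L-1}\cdots\sigma(w^2\sigma(w^1\tilde x))\big),\qquad
\nu(\theta)=\sum_{i_1,\dots,i_{L-1}}\big|a_{i_{L-1}}w^{L-1}_{i_{L-1}i_{L-2}}\cdots w^2_{i_2i_1}\big|\,|w^1_{i_1}|,
\]
where $|w^1_{i_1}|$ is the Euclidean norm of a row. This is the PeSV norm of~\cite{yu}. Let $\F(m,R)$ be the set of outputs with $\nu(\theta)\le R$. Let $\nu(f)$ be the least path norm of a width-$m$ network representing $f$. Placing two networks side by side adds their outputs, widths and path norms.

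By homogeneity, each hidden neuron can be rescaled so that the subnetwork feeding it has path norm one or zero. Hence $\F(m,1)$ consists exactly of the functions $u_{L,1}$ obtained from
\begin{equation}\label{eq:normal}
u_{1,j}=w_j\cdot\tilde x,\quad |w_j|\le1,\qquad
u_{l+1,j}=\sum_{k\le m}w^{l+1}_{jk}\sigma(u_{l,k}),\quad \sum_k|w^{l+1}_{jk}|\le1 .
\end{equation}
On $\R^d$ define $\B_1=\{w\cdot\tilde x:|w|\le1\}$ and $\B_l=\overline{\aconv}\,\sigma(\B_{l-1})$, with the closure taken under locally uniform convergence. The restriction of $\B_L$ to $\Omega$ is the unit ball of $W^L$~\cite{ew}. By induction, the elements of $\B_l$ are $1$-Lipschitz and bounded by $|\tilde x|$, we have $u_{l,j}\in\B_l$, and $\bigcup_m\F(m,1)$ is dense in $\B_L$.

We observe $y_i=f^*(x_i)+\epsilon_i$ for $i\le n$. The first assumption below is always in force. The second is used only for statistical lower bounds.
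\begin{assumption}
The target satisfies $f^*\in M\B_L$. The $x_i$ are independent with law $\mu$ on $\Omega$. The $\epsilon_i$ are independent $N(0,\sigma_\epsilon^2)$ variables with $\sigma_\epsilon>0$, independent of the design.
\end{assumption}
\begin{assumption}\label{as:dens}
The law $\mu$ has a density bounded above and away from zero on $\Omega$.
\end{assumption}

For $\lambda\in[1/n,1]$, the estimator $\hat f$ is any minimizer of
\[
\frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\nu(f)
\]
over networks of width $m$. One exists by the compactness of the parameter set in~\eqref{eq:normal}. Its truncated error is
\[
\Err=\int\min\{(\hat f-f^*)^2,1\}\,d\mu\ \le\ \|\hat f-f^*\|_2^2 .
\]
Since $|f^*|\le\sqrt2M$, this is within constant factors of the squared error of $\hat f$ clipped to $[-2M,2M]$. The approximation error and the bias are
\[
a(m)=\min_{g\in\F(m,M)}\|g-f^*\|_2^2,\qquad
A(m,\lambda)=\min_{g\in\F(m,M)}\big\{\|g-f^*\|_2^2+\lambda\nu(g)\big\}\le a(m)+M\lambda .
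\]
Both are nonincreasing in $m$ and at most $2M^2$, and $a(m)\to0$. In the statistical results we write
\[
\Lambda=\max\Big\{1,\frac1{n\lambda^2}\Big\},\qquad D=D(m,\Lambda),\qquad V=\frac Dn,\qquad \lambda_*=n^{-\frac{\alpha+1}{2\alpha+1}} .
\]

\section{Complexity of Networks of Given Width and Path Norm}\label{sec:ent}
In this section $\Lambda\ge1$ is a free parameter. The first result says that the class behaves like a set of dimension $D(m,\Lambda)$, up to a remainder whose Rademacher complexity is smaller by a factor $\Lambda^{-1/2}$.

\begin{theorem}\label{thm:ent}
For all $m\ge1$, $\Lambda\ge1$ and $0<\delta\le1$,
\[
\log\N(\delta,\F(m,1))\le C\log^C(3\Lambda/\delta)\Big\{D(m,\Lambda)+\frac1{\Lambda\delta^2}\Big\}.
\]
\end{theorem}

The second shows that all these dimensions are present.

\begin{theorem}\label{thm:pack}
Suppose that $D=D(m,\Lambda)$ exceeds a sufficiently large constant. There is a set $\mathcal U\subset\F(m,C\sqrt{\Lambda D\log D})$ of cardinality $\lceil e^{cD}\rceil$ such that, for all distinct $u,u'\in\mathcal U$,
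\[
\|u\|_\infty\le C\sqrt{\log D},\qquad \int_\Omega(u-u')^2dx\ge c .
\]
\end{theorem}

The two theorems meet at $\delta^{-2}\approx\Lambda D$. Eliminating $\Lambda$ shows that, for small $\delta$ and large $m$, the entropy of $\F(m,1)$ is
\[
\min\big\{m^2,\ m^{\frac3{d+3}}\delta^{-\frac{2d}{d+3}},\ \delta^{-\frac{2\alpha}{1+\alpha}}\big\}
\]
up to powers of $\log(1/\delta)$.

\section{Bounds on Empirical and Generalization Error}\label{sec:up}
One statement covers all the regimes, and $\lambda$ need not be tied to the width.

\begin{theorem}\label{thm:up}
Suppose $V\le1$, and put $U=A(m,\lambda)+\ell^CV$. With high probability,
\begin{gather}
\Err+\|\hat f-f^*\|_n^2+\lambda\nu(\hat f)\le CU,\label{eq:up1}\\
\|\hat f-f^*\|_2^2\le CU+\ell^C\frac{U^2}{n\lambda^2}.\label{eq:up2}
\end{gather}
\end{theorem}
If $V>1$, the bound $\Err\le CU$ is trivial. By~\eqref{eq:up2}, truncation is unnecessary when $U\le n\lambda^2/\ell^C$.

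\begin{corollary}\label{cor:fixed}
At every width, the following hold with high probability.
\begin{enumerate}
\item If $\lambda=\lambda_*$, then $\Err\le Ca(m)+\ell^C\lambda_*$.
\item If $\lambda=\ell^{C'}/\sqrt n$ for a large constant $C'$, then $\|\hat f-f^*\|_2^2\le C\{a(m)+\lambda\}$.
\end{enumerate}
\end{corollary}

\section{Lower Bounds and the Shape of the Risk}\label{sec:low}
Assumption~\ref{as:dens} holds throughout this section, and $K$ is a sufficiently large constant. Call $(m,\lambda)$ \textit{admissible} if
\begin{equation}\label{eq:adm}
\max\{D,\Lambda^{2d/3}\}\le n/\ell^K .
\end{equation}
If $\Lambda^\alpha\le n/\ell^K$, then every width is admissible.

\subsection{The Overfitting Floor}
\begin{theorem}\label{thm:floor}
Let $(m,\lambda)$ be admissible, and suppose that
\begin{equation}\label{eq:dom}
D\ge\ell^K,\qquad A(\lfloor m/2\rfloor,\lambda)\le V/\ell^K .
\end{equation}
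Then $\ell^{-C}V\le\Err\le\ell^CV$ with high probability.
\end{theorem}

For targets that the network can represent, the worst error is determined without condition~\eqref{eq:dom}.

\begin{theorem}[Matching bounds]\label{thm:match}
Let $(m,\lambda)$ be admissible, with $m\ge3$. For every $f^*\in\F(m,M)$ we have $\Err\le\ell^C(\lambda+V)$ with high probability. There is an $f^*\in\F(3,M)$ for which $\Err\ge\ell^{-C}(\lambda+V)$ with high probability.
\end{theorem}

\subsection{The Shape of the Risk at Fixed Regularization}
\begin{corollary}[No second descent]\label{cor:shape}
Fix a target and a value of $\lambda$ with $\Lambda^\alpha\le n/\ell^K$. Let $m_0$ be the least width satisfying~\eqref{eq:dom}, and write $\Err(m)$ for the error at width $m$. For any $m'\ge m\ge m_0$, with high probability,
\[
\Err(m)\le\ell^C\,\Err(m').
\]
If $\lambda\le\lambda_*/\ell^{K+1}$, then $m_0$ is finite for every $f^*\in M\B_L$.
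\end{corollary}
For larger $\lambda$ we have $V\le\ell^C\lambda$ at every width. The worst error in Theorem~\ref{thm:match} is then flat in $m$, up to logarithmic factors.

\subsection{The Best Regularization at Each Width}
The equation $\lambda=V$ has the solution
\[
r_n(m)=\min\Big\{\frac{m^2}n,\ m^{\frac3{2d+3}}\,n^{-\frac{d+3}{2d+3}},\ n^{-\frac{\alpha+1}{2\alpha+1}}\Big\}.
\]
\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $m\ge1$. With $\lambda=r_n(m)$, every $f^*\in\F(m,M)$ satisfies $\|\hat f-f^*\|_2^2\le\ell^Cr_n(m)$ with high probability. For any estimator $\tilde f$, there is an $f^*\in\F(m,M)$ such that $\|\tilde f-f^*\|_2^2\ge c\,r_n(m)/\ell$ with probability at least $1/4$.
\end{theorem}

\section{Comparison with Existing Results}\label{sec:comp}
In~\cite{yu} the approximation term of~\eqref{eq:yu} is taken to be of order $1/m$, so the whole bound is at least of order $n^{-1/3}$ at every width. Corollary~\ref{cor:fixed} adds to the approximation error only $n^{-1/2}$, or $\lambda_*$ after clipping, up to logarithms. It does so with a single $\lambda$ for all widths. In particular, the error tends to zero at $m^2\log n\asymp n$, where the schedule of~\cite{yu} has a peak of constant height.

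It is shown in~\cite{yu} that a fixed $\lambda$ cannot both meet the hypothesis $\lambda\gtrsim m^2\log n/n$ near the threshold and reach the plateau. Our results are consistent with this. They show that the hypothesis is not needed for the conclusion. The peak is the term $\lambda$ in Theorem~\ref{thm:match}, evaluated along that schedule. When $\lambda$ is small and fixed there is still an ascent, but it comes from fitting noise and ends in the plateau.

For the class $\F(m,M)$, parameter counting and the bounds of~\cite{bk,nn} together give $\min\{m^2/n,n^{-1/2}\}$ up to logarithms. The rate $r_n(m)$ is smaller by a power of $n$ as soon as $m$ exceeds $n^{d/(4d+3)}$ by a power of $n$. Its intermediate term is the two-layer rate of~\cite{pn} multiplied by $m^{3/(2d+3)}$.

\section{Discussion}\label{sec:disc}
\begin{enumerate}
\item The transitions occur at the widths $\Lambda^{d/3}$ and $\Lambda^{\alpha-d/3}$. They depend on $n$ only through $n\lambda^2$. The ratio of parameters to observations does not locate either of them.
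\item The intermediate regime is nonempty when $\alpha>2d/3$, which includes all $d\ge6$ and $L\ge3$. Additional depth lengthens it without changing the order of the error within it.
\item Three questions remain open here: the lower bound outside~\eqref{eq:adm}, the excluded low dimensions, and the exact rate of $a(m)$ over $M\B_L$.
\end{enumerate}

\section{Supplementary Information}\label{sec:supp}
We use the inequalities of Bernstein, Dudley, Sudakov and Fano, Gaussian and bounded-difference concentration, and the contraction principle in their standard forms~\cite{lt,wain}. We also use three facts.
\begin{itemize}
\item[(F1)] The convex $C$-Lipschitz functions on $[-2,2]^d$ that vanish at the origin have a uniform $h^2$-net of log-cardinality $O(h^{-d})$~\cite{bron}.
\item[(F2)] A convex body of diameter at most $C$ in $\R^{d+1}$ contains a polytope with $O(h^{-d})$ vertices whose Hausdorff distance from it is at most $h^2$~\cite{bi}.
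\item[(F3)] A class of $[0,1]$-valued functions on a finite set $X$, with fat-shattering dimension $v$ at scale $\delta/4$, has a uniform $\delta$-cover of log-cardinality $O((1+v)\log^2(3|X|/\delta))$~\cite{abch}.
\end{itemize}
Here $0<h,\delta\le1$.

\subsection{Proof of the covering bound in Section~\ref{sec:ent}}
For a class $\mathcal G$ on $\Omega$ and independent uniform signs $\xi_i$, let
\[
\mathfrak R(\mathcal G)=\sup_{k\ge1}\ \sup_{z_1,\dots,z_k\in\Omega}\ k^{-1/2}\,\E\sup_{g\in\mathcal G}\Big|\sum_{i\le k}\xi_ig(z_i)\Big| .
\]
If $k$ points are shattered with margin $\gamma$, the expectation is at least $k\gamma$. Hence $k\le\mathfrak R(\mathcal G)^2/\gamma^2$. Fix a $\delta$-net $X_\delta$ of $\Omega$ with at most $(3/\delta)^d$ points. By (F3), a class bounded by a constant has a uniform $\delta$-cover on $X_\delta$ of log-cardinality at most
\begin{equation}\label{eq:fat}
C\log^2(3/\delta)\{1+\mathfrak R(\mathcal G)^2/\delta^2\}.
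\end{equation}

\begin{lemma}\label{lem:hull}
Let $\mathcal D\subset\B_l$ with $l\le L$. Let $H(\tau)$ be one plus its metric entropy at scale $\tau$ in the supremum norm on $2\Omega$. For $0<h,\delta\le1$,
\[
\log\N(\delta,\overline{\aconv}\,\mathcal D)\le C\log^2(3/\delta)\Big\{h^{-d}+\frac{\omega(h)^2}{\delta^2}\Big\},\qquad
\omega(h)=\sum_{\tau\in\{h,h/2,\dots\}}\min\{\tau,h\sqrt\tau\}\sqrt{H(\tau)} .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: convex control functions.} Every $\phi\in\B_l$ admits a convex $2^l$-Lipschitz function $G_\phi$ such that $G_\phi\pm\phi$ are convex. For $l=1$ take zero. If $G$ works for $g$, then $G'=2G+\sigma(g)$ works for $\sigma(g)$, because
\[
G'-\sigma(g)=2G,\qquad G'+\sigma(g)=2\max\{G+g,G\}.
\]
The Lipschitz constants so obtained are $2^{l-1}-1$. Normalize $G_\phi(0)=0$. The property passes to absolutely convex combinations and, by Arzel\`a--Ascoli, to limits.

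Write $f\in\aconv\mathcal D$ as $f=\E_\phi\phi$, where $\phi$ is a finitely supported random element of $\mathcal D\cup(-\mathcal D)\cup\{0\}$. Put $G=\E_\phi G_\phi$. By (F1), $G$ is within $h^2$ on $2\Omega$ of one of $\exp(Ch^{-d})$ convex Lipschitz functions $G_0$. It suffices to cover the functions $f$ assigned to a given $G_0$.

\textit{Step 2: an interpolation operator.} Let $\Phi=G_0+|x|^2$, which is $C_1$-Lipschitz on $2\Omega$. Apply (F2) to the body $\{(x,t):|x|\le2,\ \Phi(x)\le t\le C_2\}$, with $C_2$ a large constant. Denote the vertices of the polytope by $(v_j,t_j)$.

For $x\in\Omega$, the ball of radius $h^2$ about $(x,\Phi(x)+(C_1+1)h^2)$ lies in the body. Comparing support functions shows that its centre lies in the polytope. So there are convex weights $b_j(x)$ with
\[
\sum_jb_j(x)v_j=x,\qquad \sum_jb_j(x)\Phi(v_j)\le\Phi(x)+Ch^2 .
\]
Define $If(x)=\sum_jb_j(x)f(v_j)$ and $Tf=f-If$. Both summands of $\Phi$ are convex, so
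\[
0\le IG_0-G_0\le Ch^2,\qquad \sum_jb_j(x)|v_j-x|^2\le Ch^2 .
\]
Jensen's inequality for $G_\phi\pm\phi$ gives $|T\phi|\le IG_\phi-G_\phi$. Since $\phi$ is also $1$-Lipschitz, we obtain on $\Omega$
\begin{equation}\label{eq:T}
|T\phi|\le Ch,\qquad \E_\phi|T\phi|\le IG-G\le Ch^2 .
\end{equation}

\textit{Step 3: the remainder.} For $\tau=h,h/2,\dots$, let $\phi_\tau$ approximate $\phi$ within $\tau$ on $2\Omega$, chosen from a fixed set of at most $e^{CH(\tau)}$ functions. Soft-threshold it by setting
\[
Y_\tau=\operatorname{sign}(T\phi_\tau)\,(|T\phi_\tau|-2\tau)_+,\qquad Y_{2h}=0 .
\]
Because $|T\phi_\tau-T\phi|\le2\tau$, the value $Y_\tau$ lies between $0$ and $T\phi$, and is within $4\tau$ of $T\phi$. Thus $T\phi=\sum_\tau F_\tau$, where $F_\tau=Y_\tau-Y_{2\tau}$ satisfies $|F_\tau|\le C\min\{|T\phi|,\tau\}$. By~\eqref{eq:T},
\[
\E_\phi F_\tau(x)^2\le C\min\{\tau^2,h^2\tau\}\qquad(x\in\Omega).
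\]
Each $F_\tau$ belongs to a fixed set of at most $e^{CH(\tau)}$ functions. Given $z_1,\dots,z_k$, let $Z_\tau$ be the maximum over that set of $|\sum_i\xi_iF(z_i)|/(\sum_iF(z_i)^2)^{1/2}$, with $0/0=0$. Then $\E Z_\tau\le C\sqrt{H(\tau)}$. For every $f$ under consideration,
\[
\Big|\sum_i\xi_iTf(z_i)\Big|\le\sum_\tau Z_\tau\Big(\sum_i\E_\phi F_\tau(z_i)^2\Big)^{1/2}\le C\sqrt k\sum_\tau Z_\tau\min\{\tau,h\sqrt\tau\}.
\]
The class of remainders $Tf$ therefore has $\mathfrak R\le C\omega(h)$.

\textit{Step 4: counting.} Cover the remainders on $X_\delta$ by~\eqref{eq:fat}. Round the $O(h^{-d})$ values $f(v_j)$ to precision $\delta$. Two functions with the same $G_0$, the same cover element and the same rounded values differ by $O(\delta)$ on $X_\delta$. Being $1$-Lipschitz, they differ by $O(\delta)$ on $\Omega$. Rescaling $\delta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
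Put $p_l=2\alpha_l/(1+\alpha_l)\in[1,2)$, so that $p_2=2d/(d+3)$. We prove the bound for each of the three terms of $D$.

\textit{The term $\Lambda^\alpha$.} We claim that, for $2\le l\le L$ and all $\Lambda\ge1$,
\begin{equation}\label{eq:ball}
\log\N(\delta,\B_l)\le C\log^C(3\Lambda/\delta)\{\Lambda^{\alpha_l}+1/(\Lambda\delta^2)\}.
\end{equation}
Apply Lemma~\ref{lem:hull} to $\mathcal D=\sigma(\B_{l-1})$. For $l=2$ we have $H(\tau)\le C\log(3/\tau)$, so $\omega(h)^2\le Ch^3\log(3/h)$. Take $h=\Lambda^{-1/3}$.

For $l\ge3$, write $p=p_{l-1}$. The map $f\mapsto f(2\,\cdot)/2$ preserves $\B_{l-1}$, so covers on $\Omega$ give covers on $2\Omega$. The induction hypothesis, optimized in $\Lambda$, yields $H(\tau)\le C\tau^{-p}\log^C(3/\tau)$. Splitting the sum defining $\omega(h)$ at $\tau=h^2$ and using $1\le p<2$ gives
\[
\omega(h)^2\le Ch^{4-2p}\log^C(3/h)=Ch^{d/\alpha_l}\log^C(3/h).
\]
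The choice $h=\Lambda^{-\alpha_l/d}$ proves~\eqref{eq:ball}. Since $\F(m,1)\subset\B_L$, this settles the theorem when $m\ge\Lambda^\alpha$. We may now assume $\log m\le\alpha\log\Lambda$.

\textit{The term $m^2$.} Moving each row in~\eqref{eq:normal} by at most $\delta/(2L)$, within its unit ball and in the norm that constrains it, changes the output by at most $\delta$. A volume bound gives $\log\N(\delta,\F(m,1))\le Cm^2\log(3/\delta)$.

\textit{The term $m\Lambda^{d/3}$.} Let $\mathcal K$ be the absolutely convex hull of $m$ elements of $\B_l$. In Lemma~\ref{lem:hull} we then have $\omega(h)^2\le Ch^3\log(3m)$. Taking $h=t^{2/(d+3)}$ gives
\begin{equation}\label{eq:neuron}
\log\N(t,\mathcal K)\le C\log(3m)\log^2(3/t)\,t^{-p_2}\qquad(0<t\le1).
\end{equation}
The same bound holds for $\mathcal K_1=\B_1$. Put $\eta=\Lambda^{-(d+3)/6}$, so that
\[
\eta^{-p_2}=\Lambda^{d/3},\qquad \eta^{2-p_2}=1/\Lambda .
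\]

We assign to each network~\eqref{eq:normal} a \textit{skeleton} $(\tilde u_{l,j})$. Round each $u_{1,j}$ to a fixed $\eta$-net of $\mathcal K_1$. Given layer $l$ of the skeleton, let $\mathcal K_{l+1}=\aconv\{\sigma(\tilde u_{l,k}):k\le m\}$, and fix an $\eta$-net inside this set. Define $\tilde u_{l+1,j}$ by rounding
\[
u'_{l+1,j}=\sum_kw^{l+1}_{jk}\sigma(\tilde u_{l,k})\in\mathcal K_{l+1}
\]
to that net. By induction, $\tilde u_{l,j}\in\B_l$ and $\|u_{l,j}-\tilde u_{l,j}\|_\infty\le l\eta$. By~\eqref{eq:neuron}, the logarithm of the number of skeletons is at most $Cm\Lambda^{d/3}\log^C(3\Lambda)$.

Fix a skeleton. Let $\mathcal G_l$ contain the differences $u_{l,j}-\tilde u_{l,j}$ for all $j$ and all networks with this skeleton. Let $\mathcal H_l=\{v\in2\mathcal K_l:\|v\|_\infty\le\eta\}$. Dudley's inequality and~\eqref{eq:neuron} give
\[
\mathfrak R(\mathcal H_l)\le C\eta^{1-p_2/2}\log^C(3\Lambda)=C\Lambda^{-1/2}\log^C(3\Lambda).
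\]
We have $\mathcal G_1\subset\mathcal H_1$ and
\[
u_{l+1,j}-\tilde u_{l+1,j}=\sum_kw^{l+1}_{jk}\big[\sigma(u_{l,k})-\sigma(\tilde u_{l,k})\big]+\big[u'_{l+1,j}-\tilde u_{l+1,j}\big].
\]
The last bracket belongs to $\mathcal H_{l+1}$. For fixed $k$ and $z$, the map $t\mapsto\sigma(\tilde u_{l,k}(z)+t)-\sigma(\tilde u_{l,k}(z))$ is a contraction vanishing at zero. So the class formed by the $k$th bracket has $\mathfrak R\le2\mathfrak R(\mathcal G_l)$.

The elements of that class are bounded by $L\eta$. By bounded differences, taking the union over $k\le m$ adds at most $C\eta\sqrt{\log(3m)}$ to $\mathfrak R$. Taking the absolutely convex hull adds nothing. Hence
\[
\mathfrak R(\mathcal G_{l+1})\le2\mathfrak R(\mathcal G_l)+C\eta\sqrt{\log(3m)}+\mathfrak R(\mathcal H_{l+1}),
\]
and $\mathfrak R(\mathcal G_L)\le C\Lambda^{-1/2}\log^C(3\Lambda)$.

Now~\eqref{eq:fat} covers on $X_\delta$ the outputs that have this skeleton. The Lipschitz bound extends the cover to $\Omega$, with radius $O(\delta)$. Taking the union over skeletons completes the proof.
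\end{proof}

\subsection{Proof of the packing bound in Section~\ref{sec:ent}}
\begin{proof}[Proof of Theorem~\ref{thm:pack}]
It suffices to construct networks of width $Cm$, since replacing $m$ by $\lfloor m/C\rfloor$ changes $D$ by a constant factor. By~\eqref{eq:scale} we may also assume $\Lambda^{d/3}\le m$. Then
\[
\Lambda\le\Lambda^{d/3}\le D\le m\Lambda^{d/3}.
\]
Let $Q_0=[0,1/d]^d\subset\Omega$ and $\rho=\Lambda^{-1/3}$. Let $\kappa\ge4$ be a large constant, chosen at the end. The bounds on widths and path norms may depend on $\kappa$. The constants in error bounds such as $C/\kappa$ do not.

\textit{Step 1: leaves sharing the first layer.} Take a maximal $\rho$-separated set $E$ of unit vectors with first coordinate at least $1/2$. For an integer $\kappa_0$, let
\[
\mathcal W=\{te:\ e\in E,\ t\in\kappa_0\mathbb Z\cap[\kappa_0/\rho,2\kappa_0/\rho]\},\qquad N_2=|\mathcal W|\asymp\rho^{-d}=\Lambda^{d/3}.
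\]
The set $\mathcal W\cup(-\mathcal W)$ is $\kappa_0$-separated. This follows from $|te-t'e'|^2=(t-t')^2+tt'|e-e'|^2$ and the condition on first coordinates.

Fix a nonzero smooth weight $0\le\chi\le1$ supported in $Q_0$. Its Fourier transform decays rapidly. So for a large constant $\kappa_0$, the off-diagonal entries in each row of the $\chi$-weighted Gram matrix of these exponentials have absolute sum at most half the diagonal entry. Consequently
\begin{equation}\label{eq:ingham}
\int_{Q_0}\Big(\sum_{\omega\in\mathcal W}b_\omega\cos(\omega\cdot x)\Big)^2dx\ge c\sum_\omega b_\omega^2
\end{equation}
for all real coefficients $b_\omega$.

For signs $(\xi_\omega)$, put $\gamma(x)=N_2^{-1/2}\sum_\omega\xi_\omega\cos(\omega\cdot x)$. Obtain a \textit{leaf} $g$ from $\gamma$ by replacing each function $s\mapsto\cos(ts)$ with its linear interpolant on a common grid in $[-1,1]$. Use a grid of mesh at most $\rho/\kappa$ with $O(\kappa/\rho)$ points. Each cosine changes by at most $C/\kappa$. For all choices of signs, the leaves are combinations of the same $O(\kappa N_2)$ first-layer neurons, including a constant one.

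For a fixed direction $e$, the profile $P(s)=\sum_t\xi_{te}\cos(ts)$ satisfies $|P|+|P'|\le C\rho^{-2}$. By orthogonality, $\int_{-1}^1|P''|\le C\rho^{-5/2}$. The interpolant of $P$ therefore has path norm at most $C\rho^{-5/2}$. Summing over the $O(\rho^{1-d})$ directions, a leaf has path norm at most
\[
\nu_2=C\rho^{-(d+3)/2}\le C\sqrt{\Lambda N_2}.
\]

\textit{Step 2: gates.} For $3\le l\le L$, choose powers of two $q_l\ge1$ such that, with $k_l=q_l^d$,
\[
N_l:=N_2k_3\cdots k_l\asymp\min\{D,\Lambda^{\alpha_l}\}.
\]
Put $h_2=1/(d\lceil\kappa/\rho\rceil)$ and $h_l=h_{l-1}/q_l$, so that $h_l^{-d}\asymp N_l$. We have
\begin{equation}\label{eq:carrier}
N_l\le C(\Lambda N_{l-1})^{d/4},\qquad\text{hence}\qquad h_l^{-2}\le C\sqrt{\Lambda N_{l-1}} .
\end{equation}
If $D\ge\Lambda^{\alpha_{l-1}}$, this is the recursion~\eqref{eq:D}. Otherwise it follows from $(\Lambda D)^{d/4}\ge D^{\alpha_l/\alpha_{l-1}}\ge D$.

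Take a Hadamard matrix of order $q_l$. For each row $a$, let $\bar c_{l,a}$ be the $h_{l-1}$-periodic step function that takes the entries of the row on consecutive intervals of length $h_l$. Let $c_{l,a}$ be its continuous modification, interpolated linearly within distance $h_l/\kappa$ of $h_l\mathbb Z$. On $[-1,1]$, the functions $c_{l,a}$ use a common set of $O(1/h_l)$ neurons and have path norm $O(h_l^{-2})$.

Call $x$ \textit{regular} if no coordinate lies in any of these transition intervals, at any level. The other points of $Q_0$ have volume at most $C/\kappa$. For $\mathbf a\in\{1,\dots,q_l\}^d$, put
\[
S_{l,\mathbf a}(x)=\sum_{i=1}^dc_{l,a_i}(x_i),\qquad \zeta_{l,\mathbf a}(x)=\prod_{i=1}^d\bar c_{l,a_i}(x_i),
\]
where $x_i$ denotes a coordinate of $x$.

Let $\psi$ be the continuous function with $\psi(d-2j+t)=(-1)^jt$ for $|t|\le1$ and $0\le j\le d$, constant on either side of $[-d-1,d+1]$. It is a constant plus a combination of $d+2$ ReLUs. For $B=C_3\sqrt{\log D}$, define
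\[
\Gamma_{l,\mathbf a}(x,t)=\frac B2\big[\psi(S_{l,\mathbf a}(x)+t/B)-\psi(S_{l,\mathbf a}(x)-t/B)\big].
\]
For every $x$, this is odd and $1$-Lipschitz in $t$. It equals $\zeta_{l,\mathbf a}(x)\,t$ when $x$ is regular and $|t|\le B$.

\textit{Step 3: the network.} A node of level $2$ is a leaf. A node of level $l\ge3$ is
\[
k_l^{-1/2}\sum_{\mathbf a}\Gamma_{l,\mathbf a}\big(x,u_{\mathbf a}(x)\big),
\]
where the $k_l$ children $u_{\mathbf a}$ are nodes of level $l-1$ with separate sets of signs. The root $u_\xi$ has level $L$. It has $\bar k=k_3\cdots k_L\le Cm$ leaves and depends on $N=N_L\asymp D$ signs $\xi$.

The neurons defining the functions $c_{l,a}$, and the constant neuron, are nonnegative. They can therefore be copied through later layers with weight one. The first layer needs $O(N_2+1/h_L)$ neurons, and each other layer needs $O(\bar k+1/h_L)$. Since $1/h_L\le CD^{1/d}\le Cm$, the width is at most $Cm$. By~\eqref{eq:carrier} and induction, the path norms of the nodes satisfy
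\[
\nu_l\le C\sqrt{k_l}\,(\nu_{l-1}+Bh_l^{-2})\le CB\sqrt{\Lambda N_l}.
\]
For $l=L$ this is the required bound.

\textit{Step 4: random signs.} Choose $\xi$ uniformly. At each fixed $x\in\Omega$, the value $Z$ of any node is symmetric and satisfies $\E e^{sZ}\le e^{s^2/2}$. This is clear for a leaf. An odd contraction preserves symmetry and does not increase $\E\cosh(sZ)$. A normalized sum of independent variables preserves the bound as well.

There are $O(D)$ nodes, and each is $CBD$-Lipschitz. Apply a union bound at level $B/2$ on a net of $\Omega$ of mesh $c/D$. For $C_3$ large, with probability at least $0.9$ all nodes are bounded by $B$ on $\Omega$. Call this event $\mathcal A$. On $\mathcal A$, at regular points,
\[
u_\xi(x)=\bar k^{-1/2}\sum_{j\le\bar k}\zeta_j(x)g_j(x).
\]
Here $g_j$ is the $j$th leaf, and $\zeta_j$ is the product of the functions $\zeta_{l,\mathbf a}$ on its path to the root.

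Partition $Q_0$ into cubes of side $h_2$, and write $\bar x$ for the centre of the cube containing $x$. On each cube the $\zeta_j$ are orthonormal for normalized volume, because they are the rows of a tensor product of Hadamard matrices. Let $\gamma_j$ be the cosine sum corresponding to $g_j$, and define
\[
\boldsymbol\gamma_\xi(x)=\bar k^{-1/2}(\gamma_j(x))_{j\le\bar k},\qquad
\bar{\boldsymbol\gamma}_\xi(x)=\boldsymbol\gamma_\xi(\bar x),\qquad
v_\xi(x)=\bar k^{-1/2}\sum_j\zeta_j(x)\gamma_j(\bar x).
\]
Write $\|\cdot\|$ for the scalar or vector-valued norm of $L^2(Q_0,dx)$. Orthonormality and~\eqref{eq:ingham} give
\begin{equation}\label{eq:sep}
\|v_\xi-v_{\xi'}\|=\|\bar{\boldsymbol\gamma}_\xi-\bar{\boldsymbol\gamma}_{\xi'}\|,\qquad
\|\boldsymbol\gamma_\xi-\boldsymbol\gamma_{\xi'}\|^2\ge c|\xi-\xi'|^2/N .
\end{equation}

Replacing $x$ by $\bar x$ changes each cosine by at most $C/\kappa$. Independence of the signs therefore gives
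\[
\E\|\boldsymbol\gamma_\xi-\bar{\boldsymbol\gamma}_\xi\|^2\le C/\kappa^2,\qquad
\E\big[\mathbf 1_{\mathcal A}\|u_\xi-v_\xi\|^2\big]\le C/\kappa .
\]
In the second bound, the regular points contribute $C/\kappa^2$. At the other points we use $\E u_\xi(x)^2\le1$ and $\E v_\xi(x)^2\le1$.

By Markov's inequality, at least half of all sign vectors lie in $\mathcal A$ and make both distances at most $C/\sqrt\kappa$. A Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}$ of all sign vectors. Greedy selection thus yields $e^{N/8}/2$ such vectors at mutual Hamming distance at least $N/4$. By~\eqref{eq:sep}, their networks satisfy $\|u_\xi-u_{\xi'}\|\ge c-C/\sqrt\kappa$. Taking $\kappa$ large completes the proof.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:up}}
Theorem~\ref{thm:ent} implies that, for $1\le\Lambda'\le n^2$, $R\le n^3$ and $t\ge1/n$,
\begin{equation}\label{eq:E}
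\log\N(t,\F(m,R))\le\ell^C\Big\{D(m,\Lambda')+\frac{R^2}{\Lambda't^2}\Big\}.
\end{equation}
With high probability $\max_i|\epsilon_i|\le\ell$. Comparison with the zero network then gives $\nu(\hat f)\le n^2$. We work on this event and write $\Delta=\hat f-f^*$.

\begin{lemma}\label{lem:noise}
Suppose $V\le1$. Fix a function $g_0$ with $\|g_0\|_\infty\le\sqrt2M$, and a $1$-Lipschitz map $\pi:\R\to\R$ with $\pi(0)=0$. With high probability, for all $f\in\F(m,n^2)$ the function $v=\pi(f-g_0)$ satisfies
\[
|\langle\epsilon,v\rangle_n|\le\ell^C\big(\sqrt V\|v\|_n+1/n\big)+\tfrac12\lambda\nu(f).
\]
\end{lemma}
\begin{proof}
Condition on the design. For dyadic $r,R\in[1/n,n^3]$, consider the functions with $\|v\|_n\le r$ and $\nu(f)\le R$. Apply~\eqref{eq:E} in Dudley's integral, truncated at $1/n$, and then apply Gaussian concentration. With high probability, for all $O(\ell^2)$ pairs at once,
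\[
\sup|\langle\epsilon,v\rangle_n|\le\ell^{C_1}\Big\{r\sqrt{\frac{D(m,\Lambda')}n}+\frac R{\sqrt{n\Lambda'}}+\frac1n\Big\}.
\]
The exponent $C_1$ does not depend on $\Lambda'$. Choose $\Lambda'=16\ell^{2C_1}\Lambda$. The term in $R$ is then at most $\lambda R/4$, and $D(m,\Lambda')\le\ell^CD$ by~\eqref{eq:scale}. Each $f$ is covered by a pair with $r\le2\|v\|_n+2/n$ and $R\le2\nu(f)+2/n$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Fix $\Lambda'\in[1,n^2]$. With high probability, for all $f\in\F(m,n^2)$ and $b\ge1$, each of
\[
\int\min\{|f-f^*|,b\}^2d\mu,\qquad \int\min\{|f-f^*|,b\}^2dP_n
\]
is at most $C$ times the other plus $\ell^C\{b^2D(m,\Lambda')+\nu(f)^2/\Lambda'\}/n$. The constants do not depend on $\Lambda'$.
\end{lemma}
\begin{proof}
For dyadic $t,R\in[1/n,n^3]$, take a $t$-net of $\F(m,R)$. Apply Bernstein's inequality to the sets $\{|f'-f^*|>2t\}$, with $f'$ in the net. By~\eqref{eq:E} and a union bound, with high probability every $f\in\F(m,R)$ satisfies
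\[
\mu(|f-f^*|>3t)\le2P_n(|f-f^*|>t)+\frac{\ell^C}n\Big\{D(m,\Lambda')+\frac{R^2}{\Lambda't^2}\Big\}.
\]
The same holds with $\mu$ and $P_n$ exchanged. Take $R\le2\nu(f)+2/n$, multiply by $t^2$, and sum over the $O(\ell)$ dyadic values $t\le\min\{b,n^3\}$. The claim follows because, for $|z|\le n^3$,
\[
c\min\{|z|,b\}^2-Cn^{-2}\le\sum_tt^2\mathbf 1_{|z|>3t}\le\sum_tt^2\mathbf 1_{|z|>t}\le2\min\{|z|,b\}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $g$ attain $A(m,\lambda)$. It is bounded, so with high probability
\begin{equation}\label{eq:bern}
\|g-f^*\|_n^2\le2\|g-f^*\|_2^2+C\ell/n .
\end{equation}
Optimality of $\hat f$ gives
\[
\tfrac12\|\Delta\|_n^2+\lambda\nu(\hat f)\le\tfrac12\|g-f^*\|_n^2+\lambda\nu(g)+\langle\epsilon,\hat f-g\rangle_n .
\]
Apply Lemma~\ref{lem:noise} with $g_0=g$ and $\pi$ the identity. Use $\|\hat f-g\|_n\le\|\Delta\|_n+\|g-f^*\|_n$ and $V\ge1/n$. Young's inequality yields $\|\Delta\|_n^2+\lambda\nu(\hat f)\le CU$.

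Next apply Lemma~\ref{lem:transfer} with $b=1$ and $\Lambda'=\ell^C\Lambda$, where $C$ is the exponent in that lemma. It gives
\[
\Err\le C\|\Delta\|_n^2+\ell^{C'}V+\lambda^2\nu(\hat f)^2 .
\]
After enlarging the exponent in $U$, this is at most $C(U+U^2)$. Since $\Err\le1$, we obtain~\eqref{eq:up1}.

Finally take $\Lambda'=1$ and $b=C(1+\nu(\hat f))\ge\|\Delta\|_\infty$. Then $\|\Delta\|_2^2\le CU+\ell^C(1+\nu(\hat f)^2)/n$, which gives~\eqref{eq:up2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
At $\lambda=\lambda_*$ we have $V\le\Lambda^\alpha/n=\lambda_*$, and~\eqref{eq:up1} applies. For the second choice, $D=1$ and $U\le C\{a(m)+\lambda\}\le C$. The last term of~\eqref{eq:up2} is then at most $U^2\le CU$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:low}}
\begin{proof}[Proof of Theorem~\ref{thm:floor}]
All exponents denoted by $C$ or $C_i$ in this proof are independent of $K$. Theorem~\ref{thm:up} and~\eqref{eq:dom} give the upper bound, together with
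\begin{equation}\label{eq:nu}
\lambda\nu(\hat f)\le\ell^CV .
\end{equation}
By~\eqref{eq:scale}, $\Lambda_0\ge D^{1/\alpha}\ge\ell^{K/\alpha}$. In particular $\Lambda=1/(n\lambda^2)$. The estimator minimizes
\[
J(f)=\tfrac12\|f-f^*\|_n^2-\langle\epsilon,f-f^*\rangle_n+\lambda\nu(f).
\]

\textit{Step 1: fitting noise lowers the objective.} Apply Theorem~\ref{thm:pack} at width $\lfloor m/2\rfloor$ with parameter $\Lambda_0/\ell^2$. Put $D_1=D(\lfloor m/2\rfloor,\Lambda_0/\ell^2)$, so that $c\ell^{-2\alpha}D\le D_1\le D$.

For distinct $u,u'\in\mathcal U$, the variable $(u-u')^2$ is bounded by $C\ell$ and has $\mu$-mean at least $c$. Its empirical mean is therefore at least $c/2$, except with probability $e^{-cn/\ell}$. Since $D_1\le n/\ell^K$, this holds for all pairs with high probability.

Conditionally on such a design, Sudakov's inequality gives $\E\max_{u\in\mathcal U}\langle\epsilon,u\rangle_n\ge c\sqrt{D_1/n}$. Also $\|u\|_n^2\le C\ell$. By Gaussian concentration, except with probability $e^{-cD_1/\ell}\le n^{-2}$, some $u\in\mathcal U$ satisfies
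\[
\langle\epsilon,u\rangle_n\ge c_1\sqrt{D_1/n}.
\]
The penalty of this function is smaller:
\[
\lambda\nu(u)\le C\lambda\sqrt{\Lambda D_1/\ell}=C\sqrt{D_1/(n\ell)}\le\tfrac12c_1\sqrt{D_1/n}.
\]

Let $g$ attain $A(\lfloor m/2\rfloor,\lambda)$. With high probability~\eqref{eq:bern} holds, and so does $|\langle\epsilon,g-f^*\rangle_n|\le\|g-f^*\|_n^2+C\ell/n$. The network $g+tu$ has width at most $m$, and for $t>0$
\[
J(g+tu)\le CA(\lfloor m/2\rfloor,\lambda)+C\ell/n+C\ell t^2-\tfrac12c_1t\sqrt{D_1/n}.
\]
Take $t$ to be a small constant times $\sqrt{D_1/n}/\ell$. The last two terms then sum to at most $-cD_1/(n\ell)$. For $K$ large, \eqref{eq:dom} makes the first two negligible. Hence
\begin{equation}\label{eq:gain}
J(\hat f)\le-V/\ell^{C_1}.
\end{equation}

\textit{Step 2: the truncated empirical error is large.} Let $v$ be $\Delta$ clipped to $[-\ell,\ell]$. This interval contains every $\epsilon_i$, so $|v(x_i)-\epsilon_i|\le|\Delta(x_i)-\epsilon_i|$. Lemma~\ref{lem:noise} with $g_0=f^*$ now gives
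\[
J(\hat f)\ge\tfrac12\|v\|_n^2-\langle\epsilon,v\rangle_n+\lambda\nu(\hat f)\ge-\ell^C\big(\sqrt V\|v\|_n+1/n\big).
\]
Compare this with~\eqref{eq:gain}, using $V\ge\ell^K/n$. We obtain $\|v\|_n^2\ge V/\ell^C$. Since $\min\{|\Delta|,1\}\ge|v|/\ell$,
\begin{equation}\label{eq:emp}
\int\min\{\Delta^2,1\}\,dP_n\ge V/\ell^{C_2}.
\end{equation}

\textit{Step 3: passage to the population.} Admissibility implies $V\Lambda/\Lambda_0\le\ell^{-K}$. This is immediate if $\Lambda_0=\Lambda$. Otherwise $m<\Lambda^{d/3}$ and $D=m^2$, so
\[
V\Lambda/\Lambda_0=m^{2-3/d}\Lambda/n\le\Lambda^{2d/3}/n\le\ell^{-K}.
\]
Apply Lemma~\ref{lem:transfer} with $b=1$ and $\Lambda'=\Lambda_0/s$, where $1\le s\le\Lambda_0$. By~\eqref{eq:scale} and~\eqref{eq:nu}, its additive term is at most
\[
\ell^{C_3}\Big(\frac Vs+\frac{sV^2\Lambda}{\Lambda_0}\Big)\le\ell^{C_3}V\Big(\frac1s+\frac s{\ell^K}\Big).
\]
Choose $s=\ell^{C_2+C_3+1}$, and then $K$ so large that $s\le\ell^{K/\alpha}$ and $s^2\le\ell^K$. The additive term is at most half the right-hand side of~\eqref{eq:emp}. Therefore $\Err\ge cV/\ell^{C_2}$.
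\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
For $f^*\in\F(m,M)$ we have $A(m,\lambda)\le M\lambda$, so the upper bound follows from Theorem~\ref{thm:up}. For the lower bound, let $C_4$ be the exponent in the definition of $U$.

Suppose first that $\lambda\le\ell^{C_4+1}V$, and take $f^*=0$. The bias then vanishes. Admissibility gives $\Lambda\le\sqrt n$, hence $\lambda\ge n^{-3/4}$ and $D\ge n^{1/4}/\ell^{C_4+1}\ge\ell^K$. Theorem~\ref{thm:floor} proves the claim.

Now suppose that $\lambda>\ell^{C_4+1}V$. For a small constant $c_2$, put $w=(c_2\lambda)^{1/3}\le1/2$. Writing $z$ for the first coordinate of $x$, take
\[
f^*(x)=\frac M6\big[\sigma(z+w)-2\sigma(z)+\sigma(z-w)\big].
\]
Copying the three neurons through the layers shows that $f^*\in\F(3,M)$. Comparison with $g=0$ gives $A(m,\lambda)\le\|f^*\|_2^2\le Cc_2\lambda$. By~\eqref{eq:up1}, with high probability
\[
\nu(\hat f)\le Cc_2+C/\ell\le M/12 .
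\]
So $\hat f$ is $(M/12)$-Lipschitz, while $f^*$ has slope $-M/6$ for $0<z<w$. Along every segment crossing this slab in the $z$ direction, $\Delta$ increases at rate at least $M/12$. Hence $|\Delta|\ge Mw/48$ on at least half of the segment. Integration gives $\Err\ge cw^3\ge c\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Every width is admissible. Since $A$ is nonincreasing and $D$ is nondecreasing in $m$, condition~\eqref{eq:dom} holds for all $m\ge m_0$. Apply Theorem~\ref{thm:floor} at $m$ and at $m'$.

If $\lambda\le\lambda_*/\ell^{K+1}$, then $V=\Lambda^\alpha/n\ge\lambda_*$ at all large widths. Moreover $\limsup_{m\to\infty}A(m,\lambda)\le M\lambda<\lambda_*/\ell^K$ and $n\lambda_*\ge\ell^K$. Thus~\eqref{eq:dom} holds eventually.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put $r=r_n(m)\in[1/n,n^{-1/2}]$. At $\lambda=r$ we have $\Lambda=1/(nr^2)$ and $D=nr$. Hence $U\le\ell^Cr$, and the last term of~\eqref{eq:up2} is at most $\ell^C/n\le\ell^Cr$. This proves the upper bound.

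If $D$ is bounded by a constant, the lower bound follows by testing the constant targets $0$ and $c/\sqrt n$. Otherwise take the family of Theorem~\ref{thm:pack} and multiply it by $t=c_3\sqrt{r/\ell}$. The path norms are at most $Ct\sqrt{\Lambda D\ell}=Cc_3$, which is at most $M$ for small $c_3$. The squared distances in $L^2(\mu)$ are at least $ct^2$. The Kullback--Leibler divergences between the laws of the data are at most $Cnt^2\ell=Cc_3^2D$, and the family has at least $e^{cD}$ members. For small $c_3$, Fano's inequality gives the claim.
\end{proof}

\end{document}
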